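\documentclass[twoside,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{rem}[theo]{Remark}

\newcommand\R{\mathbb R}
\newcommand\E{\mathbf E}
\newcommand\G{\mathsf G}
\newcommand\me{\mathsf e}
\newcommand\mv{\mathsf v}
\newcommand\mB{\mathsf B}
\newcommand\cA{\mathcal A}
\newcommand\cC{\mathcal C}
\newcommand\cE{\mathcal E}
\newcommand\cF{\mathcal F}
\newcommand\cP{\mathcal P}
\newcommand\cS{\mathcal S}
\newcommand\cT{\mathcal T}
\newcommand\cW{\mathcal W}
\newcommand\cX{\mathcal X}
\newcommand\dd{\,{\rm d}}
\newcommand\eps{\varepsilon}

\begin{document}

\title[Nonlinear neuronal networks with noise at the soma]
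{Stationary states of nonlinear neuronal networks with noise at the
soma, and Rall's rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider a semilinear cable equation with superlinear damping on a
finite network. A fractional Brownian motion of arbitrary Hurst parameter
enters only through the dynamic conditions in the active nodes, and some
combination of its components is assumed to act positively on all of them.
We prove that the ergodic stationary solutions correspond bijectively to
the adjacent pairs of deterministic steady states that blow up to
$-\infty$ and $+\infty$ in the active nodes. Their number is finite and
independent of the noise, and the solution with any given initial datum
converges to one of them, almost surely and exponentially fast.
For a spatially homogeneous membrane, a tree with one soma has a unique
stationary solution for every admissible nonlinearity if and only if its
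diameters satisfy Rall's inequality $d^{3/2}\ge\sum d_i^{3/2}$ in every
passive node. We also find the sharp condition for uniqueness on a tree
with a given bistable nonlinearity and arbitrary lengths, and we
characterize the networks on which uniqueness holds for all lengths and
nonlinearities. For the unbalanced Nagumo equation with long edges and
generic weights we count the ergodic stationary solutions exactly.
\end{abstract}

\keywords{Diffusion on networks, fractional Brownian motion, degenerate
noise, stationary solutions, boundary blow-up}
\subjclass[2020]{60H15, 35R02, 37L40, 60G22, 92C20}
\maketitle

\section{Introduction}

We study the long-time behavior of a nonlinear diffusion equation on a
finite network, in which noise enters only through the dynamic conditions
in some of the nodes. Bonaccorsi and Mugnolo \cite{BM} introduced the
linear problem as a model of a dendritic tree whose soma receives a
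fractional Brownian input. They showed that a uniformly dissipative
network has a unique Gaussian equilibrium, whatever its shape. If the
membrane is bistable, the unperturbed equation may have many stable
states. The question is then whether noise in a single point makes the
network forget its initial state and, if it does not, what exactly is
remembered.

Our main result, Theorem \ref{th:main}, answers this question for
nonlinearities with superlinear damping, such as the Nagumo cubic. It
holds on every finite connected network and for every $H\in(0,1)$,
provided that one direction of the noise pushes all active nodes upwards.
Consider the steady states $U$ and $V$ of the deterministic cable equation
that equal $-\infty$ and $+\infty$, respectively, in the active nodes.
Call $(U,V)$ \emph{adjacent} if $U\le V$ and no further steady state of
either kind lies between them. There is a finite number $N$ of adjacent
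pairs. Each of them encloses exactly one stationary solution, and these
are all the ergodic stationary solutions. Every solution with a
nonanticipating initial datum converges exponentially to one of them,
almost surely. In particular, $N$ depends neither on the strength of the
noise nor on its memory.

We then determine how $N$ depends on the geometry, when the nonlinearity
is the same in all points of the edges. On a tree with one soma, $N=1$ for
every nonlinearity if and only if
\begin{equation}\label{eq:rall-intro}
 d_{\rm parent}^{3/2}\ \ge\ \sum d_{\rm daughter}^{3/2}
\end{equation}
in every passive node, where $d$ denotes the diameter of a branch
(Theorem \ref{th:tree}). Equality in \eqref{eq:rall-intro} is Rall's
$3/2$ rule \cite{Ra}, which is thus the exact borderline for unique
ergodicity. The same theorem gives the sharp condition for a fixed
bistable nonlinearity and arbitrary lengths. Theorem \ref{th:forest}
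characterizes the general networks with $N=1$ for all lengths and
nonlinearities. Theorem \ref{th:count} computes $N$ for nondegenerate,
unbalanced bistable nonlinearities, long edges and generic weights. For
instance, in an explicit range of parameters, the Nagumo equation on a
binary tree with $m$ long edges of equal diameter has $N$ equal to the
$m$-th Fibonacci number.

\medskip

Well-posedness of nonlinear stochastic network equations is treated in
\cite{BMZ,KS}. The uniqueness results for invariant measures on networks
that we know of concern linear equations \cite{BM,FKS} or nonlinearities
dominated by the linear part; see \cite{CDHW} and the references therein.
For bistable equations with degenerate noise, the closest results are
those of Butkovsky and Scheutzow \cite{BS} and of Liu, Xiang and Zhang
\cite{LXZ}. The first paper treats a Wiener noise on the torus that has an
everywhere positive direction. The second treats the Allen--Cahn equation
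on an interval, forced in sufficiently many modes of a subinterval. In both
cases the invariant measure is unique. In our setting uniqueness can fail
for arbitrarily strong noise, and the task is to find all stationary
solutions.

From \cite{BS} we take the idea of letting two ordered solutions exchange
their order. We implement it by a Cameron--Martin shift, because the
Markov property is not available. Synchronization of order-preserving
systems is studied in \cite{CS,FGS}; for finite-dimensional equations with
fractional noise see \cite{Ha,BG}. Solutions with infinite boundary values
go back to Keller \cite{Ke} and Osserman \cite{Os}, and universal bounds of
their type are a known obstruction to controllability, cf.\ \cite{FZ}.
The threshold for the blocking of a deterministic front at a single
junction is due to Pauwelussen \cite{Pa} and to Jimbo and Morita; see
Matano and Jimbo \cite[Thm.~2.13]{MJ}, who also discuss the effect of
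short edges. Our barriers for bistable nonlinearities are modelled on
theirs.

\medskip

Section \ref{sec:bio} describes the model and the noise. Section
\ref{sec:abs} contains the classification of the stationary solutions, and
Section \ref{sec:geo} the results on the geometry.

\section{Biological background}\label{sec:bio}

In Rall's model \cite{Ra} a dendritic tree is a network of cables attached
to an isopotential soma. A cable of diameter $d$ has axial conductance
proportional to $d^2$ and space constant proportional to $d^{1/2}$. If
lengths are measured in space constants, the diffusion coefficient is the
same on all branches and the axial current carries the weight $d^{3/2}$.
Rall used the balance of these weights to reduce a passive tree to a single
cylinder. Goldstein and Rall \cite{GR} later observed numerically that an
impulse may fail at a branch point where the total weight increases.

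Injecting the same fluctuating current into the soma in repeated trials is
a standard test of the reliability of a neuron \cite{MS}. In our model,
$N=1$ means that all trials eventually give the same response. If $N>1$,
the dendrites can store information that no somatic current erases. We
deal with a scalar equation, so that slow recovery variables are not
included. Unlike \cite{BM}, we consider neither nonlocal couplings between
the nodes nor noise in the passive nodes.

\subsection{The equation}

Let $\G$ be a finite connected metric graph. Multiple edges are allowed,
and loops are removed by subdivision. An edge $\me$ has length
$\ell_\me>0$ and weight $w_\me>0$; in the application
$w_\me=d_\me^{3/2}$. We fix a nonempty set $\Sigma$ of \emph{active} nodes,
the somata, with capacities $\kappa_\mv>0$. The other nodes are
\emph{passive}. We write
\[
 w(\mv)=\sum_{\me\ni\mv}w_\me,\qquad
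 K_\mv u=\sum_{\me\ni\mv}w_\me\,\partial_\me u(\mv),
\]
where $\partial_\me$ is the derivative pointing into $\me$. The potential
$u(t)$ is a real continuous function on $\G$ which satisfies
\begin{equation}\label{eq:model}
\begin{cases}
 \dot u=u''+f_\me(x,u) &\text{on each edge }\me,\\
 K_\mv u=0, &\mv\notin\Sigma,\\
 {\rm d}u(\mv)=\big(\kappa_\mv^{-1}K_\mv u+f_\mv(u(\mv))\big)\dd t
   +\sum_{j=1}^{r}c_{\mv j}\dd Z_j(t), &\mv\in\Sigma.
\end{cases}
\end{equation}

\begin{assum}\label{as:f}
There are $p>1$ and $p_1,c_0,c_1>0$ such that the following hold.
\begin{enumerate}
\item The functions $f_\me(x,s)$ and $\partial_sf_\me(x,s)$ are continuous
on $[0,\ell_\me]\times\R$, and
\[
 -c_1(1+|s|^{p_1})\le\partial_sf_\me(x,s)\le c_1-c_0|s|^{p-1}.
\]
\item For $\mv\in\Sigma$ we have $f_\mv\in C^1(\R)$ and
$-c_1(1+|s|^{p_1})\le f_\mv'(s)\le c_1$.
\item There is $\xi\in\R^r$ such that $b_\mv:=\sum_jc_{\mv j}\xi_j>0$ for
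all $\mv\in\Sigma$.
\end{enumerate}
\end{assum}

Condition (1) holds for every polynomial of odd degree at least three with
negative leading coefficient. It implies
\begin{equation}\label{eq:damp}
 f_\me(x,s)\operatorname{sign}s\le C-c|s|^p .
\end{equation}
Here and below $c,C$ are positive constants. Condition (2) allows for a
linear soma. If there is only one soma, (3) just says that the noise is not
zero. The assumptions are invariant under the reflection $u\mapsto-u$.
Hence every one-sided statement below has a mirror image, which we use
freely.

\subsection{The fractional noise}

\begin{assum}\label{as:Z}
The space $(\Omega,\cF,(\cF_t)_{t\in\R},\mathbb P)$ satisfies the usual
conditions and carries a two-sided Wiener process $W$ in $\R^r$. Its
increments before time $t$ are $\cF_t$-measurable, and those after time $t$
are independent of $\cF_t$. For some $H\in(0,1)$, $Z$ is the continuous
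version of the fractional Brownian motion \cite{MV}
\[
 Z(t)=\int_\R\big((t-s)_+^{H-1/2}-(-s)_+^{H-1/2}\big)\dd W(s).
\]
For $H=1/2$ this means $Z=W$.
\end{assum}

Both assumptions are in force throughout. Let $\cW$ be the space of
continuous paths $\omega:\R\to\R^r$ with $\omega(0)=0$. We set
$\theta_t\omega=\omega(t+\cdot)-\omega(t)$ and
$|\omega|_T=\sup_{[0,T]}|\omega|$. A \emph{tube} is a set
$\{\omega:|\omega-\omega_0|_T<\eps\}$ with $\omega_0\in\cW$ and $\eps>0$.
The law of $Z$ on $\cW$ is denoted by $\mathbf P$, and its expectation by
$\E$. The variable $|\omega|_1$ has moments of all orders. We need three
more standard facts.

\smallskip\noindent
(N1) \emph{The shifts preserve $\mathbf P$ and are mixing:
$\E[D\cdot\Phi\circ\theta_t]\to\E D\,\E\Phi$ as $t\to\infty$, for all
$D\in L^1$ and $\Phi\in L^\infty$.} Indeed, the increments are stationary
and Gaussian, and their correlations tend to zero; see \cite[Ch.~14]{CFS}.

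\smallskip\noindent
(N2) \emph{Let $h\in\cW$ be Lipschitz, with $\dot h$ a step function of
compact support. There is a centered Gaussian variable $\delta_h$ on $\cW$
such that the law of $Z+\eps h$ has the density
$\exp(\eps\delta_h-\frac12\eps^2\E\delta_h^2)$ with respect to
$\mathbf P$.} This is the Cameron--Martin theorem \cite{Bo}. It applies
because the spectral density of $\dot Z$ is a multiple of
$|\lambda|^{1-2H}$, and the Fourier transform of $\dot h$ is square
integrable with the weight $|\lambda|^{2H-1}$.

\smallskip\noindent
(N3) \emph{For a tube $O$, the variable
$\mathbb P(\theta_tZ\in O\,|\,\cF_t)$ is almost surely positive, and it is
a fixed function of $\theta_tW$.} Indeed, for $s\ge0$, $\theta_tZ(s)$ is
the sum of a continuous $\cF_t$-measurable process and of
$\int_t^{t+s}(t+s-\sigma)^{H-1/2}\dd W(\sigma)$. The second process is
independent of $\cF_t$. Its Cameron--Martin space on $[0,T]$ contains all
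smooth paths vanishing near $0$, so that it charges every tube.

\section{The abstract problem}\label{sec:abs}

Let $\mu$ be the measure on $\G$ which equals $w_\me\dd x$ on $\me$ and has
an atom of mass $\kappa_\mv$ in each $\mv\in\Sigma$. We put
$\cX=L^2(\G,\mu)$ and $\langle y\rangle=\mu(\G)^{-1}\int y\dd\mu$. The
symbol $\|\cdot\|$ denotes the supremum norm. Let $H^1(\G)$ be the space of
continuous, edgewise $H^1$ functions. The form
$\mathfrak a(u,\phi)=\sum_\me w_\me\int_\me u'\phi'\dd x$ on $H^1(\G)$ is
associated with a self-adjoint operator $\cA\le0$ with compact resolvent,
cf.\ \cite{MR}. Its domain consists of the continuous, edgewise $H^2$
functions with $K_\mv u=0$ in the passive nodes, and
\[
 \cA u=u''\ \text{ on the edges},\qquad
 (\cA u)(\mv)=\kappa_\mv^{-1}K_\mv u\ \text{ for }\mv\in\Sigma .
\]
Since $\mathfrak a$ is a Dirichlet form, the semigroup $\cS(t)=e^{t\cA}$ is
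positive, and $\cS(t)\mathbf 1=\mathbf 1$. It is strongly continuous on
$H^1(\G)$, hence on $C(\G)$. Moreover, $\cS(1)$ maps $L^2$ into $L^\infty$
and, by duality, $L^1$ into $L^2$. As $\ker\cA$ consists of the constants,
the spectral gap yields $\tau>0$ such that
\begin{equation}\label{eq:kernel}
 \tfrac12\langle y\rangle\le\cS(t)y\le2\langle y\rangle,
 \qquad y\ge0,\quad t\ge\tau .
\end{equation}

For a locally bounded potential $g(t,x)$, let $J_g(t,s)$ be the evolution
operator of $\dot y=\cA y+gy$. If $\eta$ depends only on time and
$g\le\tilde g$, then
\begin{equation}\label{eq:J}
 J_{g+\eta}(t,s)=e^{\int_s^t\eta}J_g(t,s),\qquad
 0\le J_g(t,s)\le J_{\tilde g}(t,s).
\end{equation}
The inequalities follow from the Dyson--Phillips series, after adding a
constant to both potentials.

Let $f(x,s)$ stand for $f_\me(x,s)$ on $\me$ and for $f_\mv(s)$ in
$\mv\in\Sigma$. Let $\cC:\R^r\to\cX$ map $\zeta$ to the function which
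equals $\sum_jc_{\mv j}\zeta_j$ in $\mv\in\Sigma$ and vanishes elsewhere.
Then $b=\cC\xi\ge0$, and \eqref{eq:model} becomes
\begin{equation}\label{eq:abs}
 {\rm d}u=\big(\cA u+f(\cdot,u)\big)\dd t+\cC\dd Z .
\end{equation}

\subsection{Pathwise solutions}

We use weak solutions as in \cite{BM}, but path by path.

\begin{defi}
A \emph{solution} with input $\omega\in\cW$ and initial datum
$u_0\in C(\G)$ is a function $u\in C([0,\infty);C(\G))$ such that, for all
$t\ge0$ and $\phi\in D(\cA)$,
\[
 (u(t)-u_0-\cC\omega(t)\,|\,\phi)_\cX
 =\int_0^t\big[(u\,|\,\cA\phi)_\cX+(f(\cdot,u)\,|\,\phi)_\cX\big]\dd s .
\]
\end{defi}

\begin{defi}
An \emph{upper barrier} is a continuous function
$\Psi:\G\to(-\infty,+\infty]$ which equals $+\infty$ on $\Sigma$ and has
the following properties on $\{\Psi<\infty\}$. On each edge it is $C^1$ and
piecewise $C^2$ with $\Psi''+f(\cdot,\Psi)\le0$, and $K_\mv\Psi\le0$ in the
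nodes. \emph{Lower barriers} are defined by reflection.
\end{defi}

\begin{lemma}\label{le:z}
For $f=0$ and $u_0=0$ there is a solution $z^\omega$, linear in $\omega$,
with $\|z^\omega(t)\|\le C|\omega|_t$. Away from $\Sigma$ its derivatives
$\dot z^\omega$, $(z^\omega)'$ are locally square integrable in space and
time.
\end{lemma}

\begin{proof}
For smooth $\omega$ let $z(t)=\int_0^t\cS(t-s)\cC\dot\omega(s)\dd s$. For
$\mv\in\Sigma$ we have $z(t,\mv)=\int_0^tk(t-s)\cdot\dot\omega(s)\dd s$,
where $k_j(t)=\kappa_\mv^{-1}(\cS(t)\cC e_j\,|\,\mathbf 1_{\{\mv\}})_\cX$.
By the spectral theorem, $k_j$ is the Laplace transform of a finite signed
measure on $[0,\infty)$. Hence $\dot k\in L^1(0,\infty)$, and integration
by parts gives $|z(t,\mv)|\le C|\omega|_t$. Testing the equation on $[0,T]$
with $(\pm z-C|\omega|_T)^+$, which vanishes on $\Sigma$, extends this
bound to $\G$.

Let $\chi$ be a smooth cut-off function which vanishes near $\Sigma$ and is
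constant near every node. Testing with $\chi^2z$ bounds $\chi z'$ in $L^2$
in terms of $\sup|z|$. Maximal $L^2$-regularity for
$(\partial_t-\cA)(\chi z)=-2\chi'z'-\chi''z$ then bounds $\chi\dot z$. All
these bounds pass to uniform limits of smooth inputs.
\end{proof}

\begin{prop}\label{pr:flow}
For every $\omega\in\cW$ and $u_0\in C(\G)$ there is a unique solution
$\varphi(t,\omega)u_0$. It depends continuously on
$(\omega|_{[0,t]},u_0)$, and
$\varphi(t+s,\omega)=\varphi(t,\theta_s\omega)\varphi(s,\omega)$. Moreover,
the following assertions hold.
\begin{enumerate}
\item If $u_0\le\tilde u_0$ and $\eta$ is a nondecreasing Lipschitz
function with $\eta(0)=0$, then
$\varphi(t,\omega)u_0\le\varphi(t,\omega+\eta\xi)\tilde u_0$.
\item Let $\beta=2/(p-1)$. For $0<t\le1$ we have
$\|\varphi(t,\omega)u_0\|\le C(1+|\omega|_1)t^{-\beta}$, with $C$
independent of $u_0$.
\item If $\omega|_{[0,1]}$ ranges over a compact set and $u_0$ over
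$C(\G)$, then $\varphi(1,\omega)u_0$ stays in a compact subset of $C(\G)$.
\item If $\Psi$ is an upper barrier and $u_0\le\Psi$, then
$\varphi(t,\omega)u_0\le\Psi$ for all $t$ and $\omega$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $z=z^\omega$. A function $u$ is a solution if and only if $y=u-z$ is a
mild solution of $\dot y=\cA y+f(\cdot,y+z)$, $y(0)=u_0$. The contraction
principle gives local existence, uniqueness and continuous dependence. For
$t>0$ both $\dot y$ and $\cA y$ are locally square integrable with values
in $\cX$. Global existence will follow from (2), and the cocycle identity
from uniqueness.

(1) If $g$ is the mean of $\partial_sf$ between the two solutions, their
difference is
\begin{equation}\label{eq:diff}
 J_g(t,0)(\tilde u_0-u_0)+\int_0^tJ_g(t,s)\,b\,\dot\eta(s)\dd s\ \ge0 .
\end{equation}

(2) Choose a continuous, edgewise smooth function $\rho:\G\to[0,1]$ which
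is positive off $\Sigma$, equals the distance from $\Sigma$ near $\Sigma$,
and equals $1$ near the passive nodes. For $0<t\le1$ put
$\psi=(\rho+\eps t)^{-\beta}+t^{-\beta}\ge1$. Then $\psi(t)\in D(\cA)$.
Since $\beta p=\beta+2$, we have $\dot\psi-\cA\psi\ge-C\psi^p$ on the
edges. In $\mv\in\Sigma$, for small $\eps$,
\[
 \dot\psi-\cA\psi
 =\beta\big(\kappa_\mv^{-1}w(\mv)-\eps-\eps^{\beta+1}\big)
  (\eps t)^{-\beta-1}\ge c\,\eps^{-1}\psi .
\]
Let $\bar y=A(1+\sup_{[0,1]}\|z\|)\psi$ with $A\ge2$, so that
$1\le\bar y/2\le\bar y+z\le2\bar y$. We use $f_\mv(s)\le Cs$ for $s\ge1$ in
the active nodes and \eqref{eq:damp} on the edges. Taking first $\eps$
small and then $A$ large, we get
$(\partial_t-\cA)\bar y\ge f(\cdot,\bar y+z)$. Since $\bar y\ge y$ for
small $t$, the positivity of $J_g$ gives $\bar y\ge y$ for all $t\le1$ for
which $y$ exists. The lower bound follows by reflection.

(3) The functions $z(1)$ range over a compact set. By (2) and the variation
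of constants formula on $[\frac12,1]$, the functions $y(1)$ are bounded in
$H^1(\G)$.

(4) On a bounded time interval $u$ is bounded. Hence $\phi=(u-\Psi)^+$ is
supported in a fixed compact subset of $\{\Psi<\infty\}$. By Lemma
\ref{le:z} we may test the equation with $\phi$, and we obtain
$\frac{\rm d}{{\rm d}t}\int\phi^2\dd\mu\le2c_1\int\phi^2\dd\mu$. Since
$\phi(0)=0$, the claim follows.
\end{proof}

\subsection{Large solutions}

We first consider constant currents. For $M\in\R$ let $\varphi^M_t$ be the
semiflow with input $t\mapsto Mt\xi$. By Proposition \ref{pr:flow} it is
nondecreasing in $M$ and has relatively compact orbits. Let $\cE_M$ be the
set of its fixed points, that is, of the solutions of
$\cA E+f(\cdot,E)+Mb=0$. Along an orbit, the energy
\[
 \tfrac12\mathfrak a(u,u)
 -\int_\G\Big(Mbu+\int_0^{u}f(\cdot,s)\dd s\Big)\dd\mu
\]
is bounded below and has derivative $-\int\dot u^2\dd\mu$. Thus
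$\dot u\in L^2(1,\infty;\cX)$, and \emph{every limit point of an orbit of
$\varphi^M$ belongs to $\cE_M$}.

We fix $L>0$ so large that $sf_\me(x,s)<0$ for $|s|\ge L$ and
\begin{equation}\label{eq:L}
 \|\varphi(1,\omega)u\|\le L\qquad\text{if }|\omega|_1\le1,\ u\in C(\G).
\end{equation}
Then $\varphi^M_tu\ge\varphi^0_tu\ge-L$ for $M\ge0$ and $t\ge1$.

To let $M\to\pm\infty$, we use the space $\overline C$ of continuous maps
$\G\to[-\infty,+\infty]$ with the metric $\|\arctan u-\arctan\tilde u\|$.
We write $u<\tilde u$ if strict inequality holds in every point. This is an
open condition in $\overline C\times\overline C$.

\begin{defi}
The set $\cE_\pm$ of \emph{large solutions} consists of the functions
$V\in\overline C$ which equal $\pm\infty$ on $\Sigma$, are finite and
edgewise $C^2$ on $\G\setminus\Sigma$, and satisfy
\[
 V''+f_\me(x,V)=0\ \text{ on each edge},\qquad
 K_\mv V=0\ \text{ for }\mv\notin\Sigma .
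\]
A pair $(U,V)\in\cE_-\times\cE_+$ is \emph{adjacent} if $U\le V$ and no
other element of $\cE_-\cup\cE_+$ lies between $U$ and $V$. Its \emph{trap}
is $\cT=\{u\in C(\G):U\le u\le V\}$. The number of adjacent pairs is
denoted by $N$.
\end{defi}

These objects do not involve $H$, $c_{\mv j}$, $\kappa_\mv$ or $f_\mv$.
Large solutions are barriers, so no input can drive a solution out of a
trap.

If a function with $K_\mv y=0$ has a local extremum in $\mv$, then all the
derivatives $\partial_\me y(\mv)$ vanish. Therefore the usual first and
second derivative tests remain valid in the passive nodes.

\begin{lemma}\label{le:comp}
The following assertions hold.
\begin{enumerate}
\item Let $E_n\in\cE_+$, or let $E_n\in\cE_{M_n}$ with
$0\le M_n\to\infty$. Then a subsequence converges in $\overline C$ to an
element of $\cE_+$.
\item Let $V\in\cE_+$, and let $E$ belong to $\cE_-$ or to some $\cE_M$. If
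$E\le V$, then $E<V$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Write $E=E_n$. We have $E\ge-L$. For $\cE_M$ this was observed above,
and for $\cE_+$ it holds because $f_\me(x,E)\le0$ at a minimum point.

On $\{\rho>\eps\}$ the function $\Psi=A(\rho-\eps)^{-\beta}\ge A$ satisfies
$\Psi''\le CA^{1-p}\Psi^p$. At a positive maximum of $E-\Psi$ we would have
$\Psi''\ge E''\ge c\Psi^p-C$. This is impossible if $A$ is large,
independently of $\eps$. Letting $\eps\to0$ we get the Keller--Osserman
bound
\begin{equation}\label{eq:KO}
 E\le A\rho^{-\beta}.
\end{equation}
Hence a subsequence converges to a solution on $\G\setminus\Sigma$, locally
in $C^2$ on each edge.

It remains to control $E$ near $\mv\in\Sigma$. Parametrize an edge by the
distance $x$ from $\mv$, and let $0<2\delta<\min\ell_\me$. Given
$\Lambda>0$, let $C_\Lambda$ bound all $|f_\me|$ for $-L\le s\le\Lambda$,
and put $D_\Lambda=C_\Lambda\delta+(\Lambda+L)/\delta$. If $x\le\delta$ and
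$E(x)\le\Lambda$, then $E'(x)\ge-D_\Lambda$. Otherwise we would have
$E'<-(\Lambda+L)/\delta$ on $[x,x+\delta]$, and $E$ would drop below $-L$.

In particular, $E\in\cE_M$ and $E(\mv)\le\Lambda$ imply an upper bound,
depending only on $\Lambda$, for
$Mb_\mv=-\kappa_\mv^{-1}K_\mv E-f_\mv(E(\mv))$. Thus in both cases
$E_n(\mv)>\Lambda$ for large $n$, and the bound on $E'$ gives
\begin{equation}\label{eq:layer}
 E_n(x)\ge\Lambda-D_\Lambda x,\qquad0\le x\le\delta .
\end{equation}
Since $\Lambda$ is arbitrary, the limit is in $\cE_+$ and the convergence
takes place in $\overline C$.

(2) The set $\{E=V\}$ is closed and does not meet $\Sigma$. On this set the
derivatives of $V-E$ vanish, so it is open by uniqueness for ordinary
differential equations. As $\G$ is connected, it is empty.
\end{proof}

In particular, $\cE_+$ and $\cE_-$ are nonempty and compact.

\begin{lemma}\label{le:push}
For every $U\in\cE_-$ there is a least element $T_+U$ of $\cE_+$ above $U$.
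Let $\underline u=\max(U,-L)$. For $M\ge0$ the limit
$E^M=\lim_{t\to\infty}\varphi^M_t\underline u$ exists in $C(\G)$, and $E^M$
increases to $T_+U$ in $\overline C$ as $M\to\infty$.
\end{lemma}

\begin{proof}
Since $U$ is a lower barrier, $\varphi^M_t\underline u\ge\underline u$ for
$t\ge1$. Hence $\varphi^M_{s+t}\underline u\ge\varphi^M_s\underline u$ for
$s\ge0$ and $t\ge1$. It follows that the orbit has only one limit point
$E^M\in\cE_M$. It is nondecreasing in $M$, and by Lemma \ref{le:comp} it
converges to some $T_+U\in\cE_+$ above $U$. If $V\in\cE_+$ and $V\ge U$,
then $V\ge\underline u$, and therefore $V\ge E^M$ for all $M$.
\end{proof}

By reflection, there is a greatest element $T_-V$ of $\cE_-$ below each
$V\in\cE_+$. A pair $(U,V)$ is adjacent if and only if $V=T_+U$ and
$U=T_-V$. Thus an adjacent pair is a closed hysteresis loop of the network
under infinitely strong currents. The first assertion below is a form of
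the return-point memory of monotone systems \cite{Se}.

\begin{lemma}\label{le:pairs}
For $V\in\cE_+$, the pair $(T_-V,T_+T_-V)$ is adjacent. We have
$1\le N<\infty$, and the traps are pairwise disjoint. Moreover, $N=1$ if
and only if
\begin{equation}\label{eq:crit}
 U\le V\qquad\text{for all }U\in\cE_-,\ V\in\cE_+ .
\end{equation}
\end{lemma}

\begin{proof}
If $U=T_-V$, then $U\le T_+U\le V$, and so $U\le T_-T_+U\le T_-V=U$. This
proves the first assertion and $N\ge1$.

Two adjacent pairs with $U\le\tilde V$ and $\tilde U\le V$ coincide,
because $V=T_+U\le\tilde V$ and vice versa. Hence the traps are disjoint,
and \eqref{eq:crit} implies $N=1$. If $N$ were infinite, a sequence of
distinct adjacent pairs $(U_n,V_n)$ would converge to some
$(U,V)\in\cE_-\times\cE_+$. By Lemma \ref{le:comp}(2), $U<V$. Then
$U_n\le V_k$ for all large $n$ and $k$, a contradiction.

Finally, let $(U_1,V_1)$ be the only adjacent pair. Then $T_-V=U_1$ and
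hence $V\ge V_1$ for all $V\in\cE_+$. Likewise $U\le U_1$ for all
$U\in\cE_-$, and \eqref{eq:crit} follows.
\end{proof}

\subsection{Classification of the stationary solutions}

The next definition is in the spirit of \cite{Ha}.

\begin{defi}
A \emph{stationary solution} of \eqref{eq:abs} is a continuous adapted
process $(u(t))_{t\in\R}$ in $C(\G)$, on some space as in Assumption
\ref{as:Z}, such that $u(s+t)=\varphi(t,\theta_sZ)u(s)$ for $s\in\R$,
$t\ge0$, and the law of $(u(s+\cdot),\theta_sZ)$ does not depend on $s$. It
is \emph{ergodic} if this law is ergodic under time shifts. Two stationary
solutions are identified if these laws coincide.
\end{defi}

\begin{theo}\label{th:main}
Let Assumptions \ref{as:f} and \ref{as:Z} hold, and let
$\cT_1,\dots,\cT_N$ be the traps. There are $\gamma>0$ and measurable maps
$X_i:\cW\to\cT_i$, depending only on $\omega|_{(-\infty,0]}$, with the
following properties.
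\begin{enumerate}
\item Equation \eqref{eq:abs} has exactly $N$ ergodic stationary solutions,
namely the processes $X_i(\theta_tZ)$. Every stationary solution has the
form $X_I(\theta_tZ)$, with a random index $I$ independent of $Z$.
\item Almost surely, for each $i$,
\begin{equation}\label{eq:sync}
 \lim_{t\to\infty}e^{\gamma t}\sup_{u_0\in\cT_i}
 \|\varphi(t,Z)u_0-X_i(\theta_tZ)\|=0 .
\end{equation}
\item Let $u_0$ be an $\cF_0$-measurable variable in $C(\G)$. Almost
surely, $u(t)=\varphi(t,Z)u_0$ enters a trap $\cT_I$ in finite time, and
$e^{\gamma t}\|u(t)-X_I(\theta_tZ)\|\to0$. The law of $u(t)$ converges
weakly to $\sum_i\mathbb P(I=i)\nu_i$, where $\nu_i$ is the law of $X_i$.
\item The stationary solution is unique if and only if \eqref{eq:crit}
holds. In this case \eqref{eq:sync} remains true with the supremum taken
over all of $C(\G)$.
\end{enumerate}
\end{theo}

\subsection*{Contraction of a trap}

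In the next two lemmas we fix an adjacent pair $(U,V)$ with trap $\cT$. For
$t\ge1$ let $\cP_t(\omega)$ be the closure of
$\varphi(t,\theta_{-t}\omega)\cT$. These sets are compact, decrease in $t$,
and depend only on $\omega|_{(-\infty,0]}$.

\begin{lemma}\label{le:point}
For $\mathbf P$-almost every $\omega$, the set
$\cP(\omega)=\bigcap_t\cP_t(\omega)$ is a single point.
\end{lemma}

\begin{proof}
Since $U<V$, there is $u_*\in C(\G)$ with $U<u_*<V$. Let
$\underline u=\max(U,-L)$ and $\overline u=\min(V,L)$. By Lemma
\ref{le:push} and its mirror image, there are $M>0$ and $T>1$ such that
\[
 \varphi^{-M}_{T-1}\overline u<u_*<\varphi^{M}_{T-1}\underline u .
\]
Define $h\in\cW$ by $\dot h=2M\xi\mathbf 1_{[1,T]}$, and let
$O=\{\omega:|\omega+h/2|_T<\eps\}$ with $\eps\le1$. For $\omega\in O$ and
$u\in\cT$, the function $\varphi(1,\omega)u=\varphi(1,\omega+h)u$ lies
between $\underline u$ and $\overline u$, by \eqref{eq:L}. If $\eps$ is
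small, monotonicity and continuity in the input give
\begin{equation}\label{eq:swap}
 \varphi(T,\omega)u\le u_*\le\varphi(T,\omega+h)\tilde u,
 \qquad\omega\in O,\quad u,\tilde u\in\cT .
\end{equation}

Fix $x\in\G$. Let $\Phi^+(\omega)$ and $\Phi^-(\omega)$ be the maximum and
the minimum of $\arctan u(x)$ over $u\in\cP(\omega)$. They are the limits
of the corresponding extrema over $\cP_n(\omega)$, hence measurable. After
time $T$ the inputs $\omega$ and $\omega+h$ have the same increments, so
the order of the two solutions in \eqref{eq:swap} persists. Therefore
\[
 \Phi^+(\theta_t\omega)\le\Phi^-(\theta_t(\omega+h)),
 \qquad\omega\in O,\quad t\ge T .
\]
By (N2), the image of the measure $\mathbf 1_O\mathbf P$ under translation
by $h$ has a density $D$, and $\E D=\mathbf P(O)>0$. Integration gives
\[
 \E[\mathbf 1_O\cdot\Phi^+\circ\theta_t]\le\E[D\cdot\Phi^-\circ\theta_t].
\]
Letting $t\to\infty$ and using (N1), we obtain $\E\Phi^+\le\E\Phi^-$. Hence
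$\Phi^+=\Phi^-$ almost surely. It remains to let $x$ run through a
countable dense set.
\end{proof}

Let $\cW_0$ be the set on which $\cP(\omega)$ is a point, and call this
point $X(\omega)$. Outside $\cW_0$ put $X=u_*$. On $\cW_0$ the diameter of
$\cP_t(\omega)$ tends to zero. For $s\ge0$ we have
$\cP_{t+s}(\theta_s\omega)=\varphi(s,\omega)\cP_t(\omega)$. Therefore
$\theta_s\cW_0\subset\cW_0$ and
\begin{equation}\label{eq:equil}
 X(\theta_s\omega)=\varphi(s,\omega)X(\omega),\qquad\omega\in\cW_0 .
\end{equation}
Almost surely $\theta_{-n}Z\in\cW_0$ for all $n$. Thus $X(\theta_tZ)$ is a
stationary solution, and it is ergodic by (N1).

\begin{lemma}\label{le:rate}
There is $\gamma>0$ such that \eqref{eq:sync} holds almost surely for $\cT$
and $X$.
\end{lemma}

\begin{proof}
Let $g(t)=\partial_sf(\cdot,X(\theta_t\omega))$ and $J=J_g$. All elements
of $\cP_1(\omega)$ have norm at most $C(1+|\theta_{-1}\omega|_1)$. Hence
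$\|X\|$ and $\|g(t)\|$ have moments of all orders.

Let $h\in\cW$ satisfy $\dot h=\xi\mathbf 1_{[0,1]}$, and let $t\ge1$. Since
$h$ vanishes for negative times, $X(\omega+\eps h)=X(\omega)$. By
\eqref{eq:equil} and \eqref{eq:diff}, the quotients
$\eps^{-1}[X(\theta_t(\omega+\eps h))-X(\theta_t\omega)]$ are nonnegative.
As $\eps\downarrow0$ they converge to
\[
 Y(t)=\int_0^1J(t,s)\,b\dd s .
\]
Put $\Phi=\arctan\langle X\rangle$. Fatou's lemma and (N2) give
\[
 \E\,\frac{\langle Y(t)\rangle}{1+\langle X\circ\theta_t\rangle^2}
 \le\E[\delta_h\cdot\Phi\circ\theta_t].
\]
The right-hand side tends to zero by (N1). By Jensen's inequality,
$\E\log\langle Y(t)\rangle\to-\infty$.

Let $t_1=\tau+1$. From \eqref{eq:kernel} and \eqref{eq:J} we get
$Y(t_1)\ge\frac12\langle b\rangle\exp(-\int_0^{t_1}\|g\|)$. The norm of the
positive operator $J(t,s)$ on $L^\infty$ is $\|J(t,s)\mathbf 1\|$. For
$t\ge t_1$ we have $Y(t)=J(t,t_1)Y(t_1)$, and so
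\[
 \|J(t+\tau,t_1)\|\le2e^{c_1\tau}\langle J(t,t_1)\mathbf 1\rangle
 \le C\exp\Big(\int_0^{t_1}\|g\|\Big)\langle Y(t)\rangle .
\]
By stationarity there are $t_0,\gamma>0$ with
$\E\log\|J(t_0,0)\|\le-3\gamma t_0$. We now use submultiplicativity, the
bound $\|J(t,s)\|\le e^{c_1(t-s)}$, and the ergodic theorem for
$\theta_{t_0}$. They show that, almost surely,
\begin{equation}\label{eq:lyap}
 \limsup_{t\to\infty}t^{-1}\log\|J(t,n)\|\le-3\gamma,\qquad n\in\mathbb N.
\end{equation}

Let $\eta_n(\omega)$ be the supremum of
$\|\partial_sf(\cdot,u)-\partial_sf(\cdot,X(\omega))\|$ over all $u$ with
$\|u-X(\omega)\|\le\operatorname{diam}\cP_n(\omega)$. Then $\eta_1$ is
integrable and $\eta_n\downarrow0$ almost surely. Fix $n$ with
$\E\eta_n\le\gamma$. For $u_0\in\cT$ and $t\ge n$ we have
$\varphi(t,\omega)u_0\in\cP_n(\theta_t\omega)$. Hence
$y(t)=\varphi(t,\omega)u_0-X(\theta_t\omega)$ solves a linear equation
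whose potential is at most $g(t)+\eta_n(\theta_t\omega)$. By \eqref{eq:J},
\[
 \|y(t)\|\le\operatorname{diam}\cP_n(\theta_n\omega)\,\|J(t,n)\|
 \exp\int_n^t\eta_n(\theta_s\omega)\dd s .
\]
The right-hand side does not depend on $u_0$. By \eqref{eq:lyap} and the
ergodic theorem, its exponential growth rate is at most $-2\gamma$.
\end{proof}

\subsection*{Access to the traps}

\begin{lemma}\label{le:reach}
For every $u_0\in C(\G)$ there are $T>0$, $\omega\in\cW$ and an adjacent
pair $(U,V)$ such that $U<\varphi(T,\omega)u_0<V$.
\end{lemma}

\begin{proof}
Let $\mathcal R$ be the closure in $C(\G)$ of
$\{\varphi(t,\omega)u_0:t>0,\ \omega\in\cW\}$. It is invariant under every
$\varphi(t,\omega)$. Choose a limit point $E_n^+\in\cE_n$ of
$\varphi^n_tu_0$, and then a limit point $E_n^-\in\cE_{-n}$ of
$\varphi^{-n}_tE_n^+$. Both belong to $\mathcal R$. Moreover
$E_n^-\le E_n^+$, because $\varphi_t^{-n}E_n^+\le\varphi_t^nE_n^+=E_n^+$.
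Along a subsequence, $E_n^+\to\tilde V\in\cE_+$ and $E_n^-\to U\in\cE_-$,
with $U\le\tilde V$.

Since $T_-\tilde V<\tilde V$, we have $T_-\tilde V\le E_n^+$ for large $n$.
As $T_-\tilde V$ is a lower barrier, also $T_-\tilde V\le E_n^-$. It
follows that $U=T_-\tilde V$, so $(U,T_+U)$ is adjacent by Lemma
\ref{le:pairs}. For large $n$, Lemma \ref{le:comp}(2) gives $U<E_n^-$.
Since $E_n^-\to U<T_+U$, we also have $E_n^-<T_+U$. Thus $\mathcal R$ meets
the open set $\{u:U<u<T_+U\}$, which proves the claim.
\end{proof}

\subsection*{Proof of Theorem \ref{th:main}}

Lemmas \ref{le:point} and \ref{le:rate}, applied to each of the finitely
many traps, provide the maps $X_i$ and prove (2).

We turn to (3). Choose a compact set $\Xi\subset C([0,1];\R^r)$ which
contains $Z|_{[0,1]}$ with positive probability. Let $\mathcal K$ be the
corresponding compact set of Proposition \ref{pr:flow}(3). By Lemma
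\ref{le:reach} and continuity, we can cover $\mathcal K$ by finitely many
open sets $\mathcal U_j$ and find tubes $O_j$ with the following property:
every input in $O_j$ drives every point of $\mathcal U_j$ into a trap.

Let $\Omega_1$ be the event that $u$ enters a trap. As $u(n)$ is
$\cF_n$-measurable,
\[
 \mathbb P(\Omega_1\,|\,\cF_n)\ge
 \mathbf 1_\Xi\big(\theta_{n-1}Z|_{[0,1]}\big)\,
 \min_j\mathbb P(\theta_nZ\in O_j\,|\,\cF_n).
\]
By (N3), the right-hand side is a stationary ergodic sequence which is
positive with positive probability. Its upper limit is therefore almost
surely positive. The left-hand side converges to $\mathbf 1_{\Omega_1}$ by
L\'evy's zero-one law. Hence $\mathbb P(\Omega_1)=1$. Exponential
convergence follows from (2), applied to $\theta_nZ$ for all integers $n$.
Convergence in law then follows from (N1) with
$D=\mathbb P(I=i\,|\,Z)$.

Now let $u$ be a stationary solution. The probability that $u(t)$ lies in
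a trap does not depend on $t$, so by (3) it equals one. The traps are
invariant and disjoint. Hence almost surely $u(t)$ lies in one trap $\cT_I$
for all $t\in\R$, and Lemma \ref{le:point} gives $u(t)=X_I(\theta_tZ)$. The
pairs $(I,\theta_tZ)$ all have the same law, so (N1) shows that $I$ and $Z$
are independent. If $u$ is ergodic, then $I$ is constant. This proves (1).

The first part of (4) follows from (1) and Lemma \ref{le:pairs}. Let $N=1$.
Almost surely there is an integer $n\ge1$ with $|\theta_{n-1}Z|_1\le1$. By
\eqref{eq:L}, at time $n$ all solutions lie between $-L$ and $L$. By (3),
applied at each integer time, the two solutions starting from $\pm L$ at
time $n$ enter the trap. From then on the trap contains all solutions, and
(2) applies. \qed

\begin{cor}
If $H=1/2$, the invariant probability measures of the Markov process
\eqref{eq:abs} on $C(\G)$ are exactly the convex combinations of
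$\nu_1,\dots,\nu_N$.
\end{cor}

\begin{proof}
Each $\nu_i$ is invariant, because $X_i(Z)$ is independent of the future
increments. The converse follows from Theorem \ref{th:main}(3).
\end{proof}

\begin{rem}\label{re:inv}
Let $\mathcal I\subset C(\G)$ be nonempty, closed and invariant under every
$\varphi(t,\omega)$. By Lemma \ref{le:reach} it meets some trap $\cT_i$. By
Lemma \ref{le:point} it then contains $X_i(\omega)$ almost surely. Hence, if
there are $k$ pairwise disjoint sets of this kind, then $N\ge k$.
\end{rem}

\section{The role of the geometry}\label{sec:geo}

From now on the membrane is homogeneous, that is, $f_\me(x,s)=f(s)$ on all
edges. We call $f$ \emph{admissible} if it satisfies Assumption
\ref{as:f}(1), and we put $F(s)=\int_0^sf$. For a solution of
$y''+f(y)=0$, the \emph{energy} $y'^2+2F(y)$ is constant on each edge.

An admissible $f$ is \emph{bistable} if, for some $a\in(0,1)$, it is
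positive on $(-\infty,0)\cup(a,1)$ and negative on $(0,a)\cup(1,\infty)$.
We then set
\[
 I_-=\int_0^a|f|,\qquad I_+=\int_a^1f,\qquad R_f=\sqrt{I_+/I_-}\,.
\]
The reflection $u\mapsto1-u$ interchanges $I_+$ and $I_-$, so it is no
restriction to assume $I_+\ge I_-$. The number $R_f$ is the blocking
threshold for a single junction \cite[Thm.~2.13]{MJ}. For the Nagumo
nonlinearity $f(s)=\lambda s(1-s)(s-a)$, $\lambda>0$, we have
\begin{equation}\label{eq:nagumo}
 R_f^2=\frac{(1-a)^3(1+a)}{a^3(2-a)} .
\end{equation}

For bistable $f$ we shall assemble upper barriers from two kinds of arcs.
Their properties follow from conservation of energy and \eqref{eq:damp}.
\begin{itemize}
\item \emph{Rising arcs.} The solution with $y(0)=a$ and
$y'(0)>\sqrt{2I_+}$ increases and reaches $+\infty$ at a finite distance.
We continue it by $+\infty$.
\item \emph{Falling arcs.} Let $y(0)\in(0,1)$ and $y'(0)<0$, with negative
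energy. For $y(0)=a$ this means $|y'(0)|<\sqrt{2I_-}$. The solution
decreases until $y'$ vanishes, at a finite distance and at a level in
$(0,a)$. We continue it by this constant, at which $f$ is negative.
\end{itemize}

\subsection{Dendritic trees}

Let $\G$ be a tree with a single active node, and orient its edges away
from this node. We write $\me\to\me'$ if $\me'$ starts where $\me$ ends.
\emph{Rall's inequality} in the endpoint of $\me$ reads
\begin{equation}\label{eq:rall}
 w_\me\ge\sum_{\me\to\me'}w_{\me'} .
\end{equation}
Starting from the leaves, define
\[
 w_\me^*=\max\Big\{w_\me,\sum_{\me\to\me'}w^*_{\me'}\Big\},\qquad
 R(\G)=\max_\me\frac{w^*_\me}{w_\me}\ge1 .
\]
A \emph{cut} of $\me$ is a set of edges of the subtree starting with $\me$
which contains exactly one edge of each oriented path that begins with
$\me$ and ends in a leaf. By induction, $w_\me^*$ is the largest total
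weight of a cut of $\me$. Moreover, $R(\G)=1$ if and only if
\eqref{eq:rall} holds for all edges.

\begin{theo}\label{th:tree}
Let $\G$ be a tree with one active node and a homogeneous membrane.
\begin{enumerate}
\item Fix the lengths. Then $N=1$ for every admissible $f$ if and only if
Rall's inequality holds in every passive node. If it fails in $k$ nodes,
none of which is a descendant of another, then $N\ge2^k$ for
$f(s)=\lambda s(1-s)(s-\frac12)$ and all large $\lambda$.
\item Fix a bistable $f$ with $I_+\ge I_-$. Then $N=1$ for every choice of
the lengths if and only if $R(\G)\le R_f$.
\end{enumerate}
\end{theo}

Both uniqueness statements rest on the following lemma, in which $f^+$ and
$f^-$ are the positive and negative parts of $f$.

\begin{lemma}\label{le:steep}
Let $R=R(\G)$ and $f(q)=0$. Assume that
\[
 \Gamma(s):=2\int_s^q\big(R^{-2}f^+-f^-\big)\ge0\qquad
 \text{for all }s\le q .
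\]
Then $V\ge q$ for every $V\in\cE_+$.
\end{lemma}

\begin{proof}
Call a point of a closed edge $\me$ \emph{steep} if there
\[
 V\le q\qquad\text{and}\qquad-w_\me V'>w_\me^*\sqrt{\Gamma(V)} .
\]
Suppose that $V(x)<q$ for some $x$. On the path from the soma to $x$ take
the last point where $V=q$. The derivative along the continuation of the
path is nonpositive. It is not zero, because $f(q)=0$ would then force
$V\equiv q$ on that edge. Thus this point is steep.

Let $\varrho=w_\me^*/w_\me\in[1,R]$. As long as $V'<0$ on $\me$,
\[
 \frac{\rm d}{{\rm d}x}\big(V'^2-\varrho^2\Gamma(V)\big)
 =2|V'|\Big[\Big(1-\frac{\varrho^2}{R^2}\Big)f^+(V)
   +(\varrho^2-1)f^-(V)\Big]\ge0 .
\]
Since $\Gamma\ge0$, the derivative $V'$ cannot vanish beyond a steep point,
and the endpoint of $\me$ is steep as well. There the Kirchhoff condition
gives
\[
 \sum_{\me\to\me'}(-w_{\me'}V_{\me'}')=-w_\me V_\me'
 >\sum_{\me\to\me'}w^*_{\me'}\sqrt{\Gamma(V)} .
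\]
Hence $\me$ has a daughter whose initial point is steep. This can be
repeated indefinitely, which is impossible in a finite tree.
\end{proof}

\subsection*{Proof of Theorem \ref{th:tree}}

Let $R(\G)=1$, and let $q$ be a global maximum point of $F$. Then
$\Gamma=2(F(q)-F)\ge0$. Lemma \ref{le:steep} and its mirror image give
$U\le q\le V$ for all $U\in\cE_-$ and $V\in\cE_+$. By \eqref{eq:crit},
$N=1$.

Let $f$ be bistable and $R=R(\G)\le R_f$, and take $q=1$. Then $\Gamma\ge0$
on $[a,1]$, and its minimum on $(-\infty,a]$ is
$\Gamma(0)=2(R^{-2}I_+-I_-)\ge0$. Thus $V\ge1$ for all $V\in\cE_+$. Every
$U\in\cE_-$ satisfies $U\le1$, because $f(U)\ge0$ at a maximum point. Again
$N=1$.

Now let $R(\G)>R_f\ge1$. There are an edge $\me$ and a cut $\mathsf C$ of
$\me$, not containing $\me$, such that
\begin{equation}\label{eq:cut}
 w_\me\sqrt{2I_+}<\sum_{\me'\in\mathsf C}w_{\me'}\sqrt{2I_-}\,.
\end{equation}
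Call the edges strictly between $\me$ and $\mathsf C$ intermediate. By
\eqref{eq:cut} we can assign positive fluxes $\phi$ to $\me$, to the
intermediate edges and to the edges of $\mathsf C$ in such a way that
\[
 \phi_\me>w_\me\sqrt{2I_+},\qquad
 \phi_{\me'}<w_{\me'}\sqrt{2I_-}\quad\text{for }\me'\in\mathsf C,
\]
and that the flux of $\me$, and of each intermediate edge, is strictly
smaller than the total flux of its daughters.

We define $\Psi$ as follows. On $\me$ take the rising arc which starts in
the endpoint and runs towards the soma with initial slope
$\phi_\me/w_\me$. On each intermediate edge $\me'$ solve
$\Psi''+f(\Psi)=0$, with the initial value inherited from the parent and
initial slope $-\phi_{\me'}/w_{\me'}$. On the edges of $\mathsf C$ take the
falling arcs with initial data chosen in the same way, and continue by
constants beyond $\mathsf C$. Elsewhere put $\Psi=+\infty$.

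If the intermediate edges are short enough, all initial values are close to
$a$ and the fluxes change little along these edges. Then the falling arcs
have negative energy, and $K_\mv\Psi<0$ in the nodes between $\me$ and
$\mathsf C$. Let, moreover, $\me$ and the edges of $\mathsf C$ be long
enough to contain the arcs. Then $\Psi$ is an upper barrier, and $\Psi<a$
in the leaves beyond $\me$.

Inequality \eqref{eq:cut} remains true if $I_+$ and $I_-$ are interchanged.
By reflection we obtain, under conditions of the same kind on the lengths,
a lower barrier $\psi$ with $\psi>a$ in the same leaves. The invariant sets
$\{u\le\Psi\}$ and $\{u\ge\psi\}$ are disjoint, so $N\ge2$ by Remark
\ref{re:inv}. This proves (2).

Finally, let $f(s)=\lambda s(1-s)(s-\frac12)$, so that $I_+=I_-$. If
\eqref{eq:rall} fails for $\me$, its daughters form a cut satisfying
\eqref{eq:cut}, and there are no intermediate edges. By scaling, the arcs
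can be taken of length $O(\lambda^{-1/2})$, so they fit into the given
edges for large $\lambda$. For $k$ nodes as in (1), the barriers belonging
to different nodes are finite on disjoint sets. Imposing either the upper
or the lower barrier for each node gives $2^k$ nonempty, pairwise disjoint,
closed invariant sets. Remark \ref{re:inv} completes the proof. \qed

\begin{rem}
Suppose that all weights are equal, as in \cite{BM}. Then $N=1$ for every
admissible $f$ if and only if the tree branches nowhere except possibly in
the soma.
\end{rem}

\subsection{General networks}

We now allow cycles and several active nodes. An edge \emph{leaves} a set
of nodes if exactly one of its endpoints belongs to the set.

\begin{defi}
A \emph{blocking forest} is an acyclic subgraph of $\G$ whose set of nodes
$B$ is nonempty and contains no active node, together with a root in each
of its components. Components may be single nodes. We require that, in
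every root $\mv$, the edges which belong to the forest or leave $B$ have
total weight less than $w(\mv)/2$.
\end{defi}

\begin{theo}\label{th:forest}
Fix the graph, the weights and the active nodes. Then $N=1$ for all lengths
and all admissible homogeneous $f$ if and only if there is no blocking
forest.
\end{theo}

\begin{proof}
Assume that $N>1$. Let $q$ be a global maximum point of $F$ and
$\Gamma=2(F(q)-F)\ge0$. Since \eqref{eq:crit} fails, we may assume after a
reflection that some $V\in\cE_+$ takes a value below $q$. Call an edge
steep if the constant $V'^2-\Gamma(V)$ is positive on it. On a steep edge
$V$ is strictly monotone. An edge on which $V$ takes the value $q$ without
being constant is steep.

Let $B=\{\mv:V(\mv)<q\}$. If the minimum of $V$ is attained inside an edge,
this edge is not steep, and so $V<q$ on all of it. Hence $B\ne\emptyset$.
All edges leaving $B$ are steep. For each $\mv\in B$ from which $V$
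decreases along some steep edge, select one such edge. Following selected
edges decreases $V$. They therefore form a forest on $B$, rooted at the
nodes where no edge was selected.

In a root $\mv$ put $\sigma=\sqrt{\Gamma(V(\mv))}$. We have
$\partial_\me V>\sigma$ on the steep edges and $\partial_\me V\ge-\sigma$
on the others. Since $K_\mv V=0$, the steep edges have total weight less
than $w(\mv)/2$. Thus the forest is blocking.

Conversely, let a blocking forest be given. The depth of a node is the
number of forest edges between it and its root. Choose levels
$-\frac12<s_0<s_1<\dots<0$, one for each depth that occurs, and let
$\Lambda>1$. Take a smooth even function $\Gamma$, positive on $(-1,1)$,
such that
\[
 \Gamma(s)=(s^2-1)^2\quad\text{for }|s|\ge\tfrac12,\qquad
 \Gamma(s_j)=\Lambda^{-4j}.
\]
Then $f=-\Gamma'/2$ is odd and admissible. Put $\Psi=s_j$ in the nodes of
depth $j$. On the edges meeting $B$, let $\Psi$ solve $\Psi''+f(\Psi)=0$
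with $\Psi'^2=\Gamma(\Psi)+c$, where $c$ is chosen as follows for a small
$\eps>0$.
\begin{itemize}
\item On a forest edge from depth $j$ to depth $j-1$, take
$c=\Lambda^{2-4j}$, and let $\Psi$ decrease from $s_j$ to $s_{j-1}$.
\item On an edge leaving $B$, take $c=\eps$, and let $\Psi$ increase to
$+\infty$.
\item On any other edge with both ends in $B$, take $c=-\eps$. Let $\Psi$
decrease to the turning point in $(-1,-\frac12)$ and then increase to the
level of the other end.
\end{itemize}
Each of these arcs has a finite positive length, which we assign to the
edge. The remaining edges get arbitrary lengths, and $\Psi=+\infty$ on
them.

Let $\mv$ have depth $j$, and let $\eps\to0$. Then
$\Lambda^{2j}\partial_\me\Psi(\mv)$ equals $-\sqrt{1+\Lambda^2}$ on the
forest edge leading towards the root, and $\sqrt{1+\Lambda^{-2}}$ on the
other forest edges. It tends to $1$ on the edges leaving $B$, and to $-1$
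on the remaining ones. Choose first $\Lambda$ large and then $\eps$ small.
If $\mv$ is not a root, the first term dominates and $K_\mv\Psi<0$. In a
root the same inequality follows from the definition of a blocking forest.

So $\Psi$ is an upper barrier and, $f$ being odd, $-\Psi$ is a lower
barrier. Since $\Psi<0$ on $B$, the sets $\{u\le\Psi\}$ and
$\{u\ge-\Psi\}$ are disjoint. Hence $N\ge2$.
\end{proof}

\subsection{The number of stationary solutions}

For a set $\mB$ of edges, let $w_\mB(\mv)$ be the total weight of its edges
in the node $\mv$. We call $\mB$ \emph{cohesive} if every endpoint $\mv$ of
an edge of $\mB$ is passive and satisfies
\begin{equation}\label{eq:coh}
 w_\mB(\mv)>R_f\,\big(w(\mv)-w_\mB(\mv)\big).
\end{equation}
The empty set is cohesive. The weights are \emph{generic} if the two sides
of \eqref{eq:coh} differ for every set $\mB$ and every passive node $\mv$.

\begin{theo}\label{th:count}
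Let $f$ be bistable with $I_+>I_-$, $f'(0)<0<f'(a)$, and $f'<0$ on
$[1,\infty)$. Fix a graph with active nodes and generic weights. There is
$\ell_0$ such that, if all edges are longer than $\ell_0$, then $N$ equals
the number of cohesive sets. A bijection is obtained by assigning to an
adjacent pair $(U,V)$ the set $\mB(V)$ of edges in whose midpoint $V<a$.
\end{theo}

The hypotheses on $f$ hold for the Nagumo nonlinearity with $0<a<\frac12$.
The proof uses derivatives of a steady state as test functions, a classical
device; see \cite{Ya} for its use on graphs.

\begin{proof}
\emph{Step 1: stability.} Let $(U,V)$ be adjacent, and let $E^M$ be as in
Lemma \ref{le:push}. On $\G\setminus\Sigma$ the positive function $y=V-E^M$
solves $y''+g_My=0$ with Kirchhoff conditions, and $g_M\to f'(V)$ locally
uniformly. Testing with $\phi^2/y$ gives
$\int g_M\phi^2\dd\mu\le\int\phi'^2\dd\mu$. Hence
\begin{equation}\label{eq:Q}
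 Q(\phi):=\int\big(\phi'^2-f'(V)\phi^2\big)\dd\mu\ge0
\end{equation}
for all $\phi\in H^1(\G)$ vanishing near $\Sigma$.

\emph{Step 2: limit profiles.} Consider a sequence of lengths whose minimum
tends to infinity, with adjacent pairs $(U_n,V_n)$. Evaluating the equation
at a minimum point gives $V_n\ge0$. The estimates \eqref{eq:KO} and
\eqref{eq:layer} are uniform in $n$. Indeed, we may use $0$ in place of
$-L$, take $\delta=1$, and let $\rho$ be a fixed function of the distance
from $\Sigma$. Along a subsequence, $V_n$ therefore converges around each
node to a solution $\Phi\ge0$ on a star with infinite rays, bounded at
infinity.

Around an active node, $\Phi$ comes from $+\infty$. Since $1$ is the global
maximum point of $F$, it can stay bounded at infinity only if its energy is
$2F(1)$. So it decreases to $1$ on every ray.

Around a passive node $\mv$, $\Phi$ is bounded, and \eqref{eq:Q} holds with
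$\Phi$ in place of $V$ for all $H^1$ functions on the star. Suppose that
$\Phi$ is not constant on a ray and that $\Phi'(x_0)=0$ for some $x_0\ge0$.
Let $\phi=\Phi'$ between $x_0$ and the next zero of $\Phi'$, or $+\infty$ if
there is none, and let $\phi=0$ elsewhere. Then $\phi\in H^1$, since on
this interval $\Phi'$ is bounded and integrable and
$\Phi'''=-f'(\Phi)\Phi'$. Integration by parts gives $Q(\phi)=0$. So $\phi$
minimizes $Q$, and it must be $C^1$ on the rays with $K_\mv\phi=0$. This
contradicts $\Phi''(x_0)\ne0$.

Thus on each ray $\Phi$ is constant or has no critical point. Its limit is
a zero of $f$, and it is not $a$, by \eqref{eq:Q} and $f'(a)>0$. The same
argument applies to limits taken around points whose distance from the
nodes tends to infinity. These are solutions on $\R$, and they are
identically $0$ or $1$ because $F(0)\ne F(1)$.

On each edge the energy of $V_n$ therefore tends to $2F(i)$ for some
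$i\in\{0,1\}$, which we call the \emph{type} of the edge. Far from the
nodes $V_n$ is uniformly close to $i$. For large $n$, the set $\mB(V_n)$ is
thus the set $\mB$ of edges of type $0$. The edges at active nodes have
type $1$.

Let $\mv$ be passive, $w_0=w_\mB(\mv)$ and $w_1=w(\mv)-w_0$. If $w_0=0$ or
$w_1=0$, the Kirchhoff condition forces $\Phi\equiv1$ or $\Phi\equiv0$.
Otherwise we call $\mv$ \emph{mixed}. The Kirchhoff condition then gives
$s:=\Phi(\mv)\in(0,1)$ and
\begin{equation}\label{eq:mixed}
 w_0\sigma_0=w_1\sigma_1,\qquad
 \sigma_i=\sqrt{2F(i)-2F(s)},\qquad0<\sigma_0<\sigma_1 .
\end{equation}
Let $\phi_\mv=\Phi'/\Phi'(0)$ on each ray. This function is continuous on
the star, and
\begin{equation}\label{eq:test}
 0\le Q(\phi_\mv)=-K_\mv\phi_\mv
 =f(s)\Big(\frac{w_1}{\sigma_1}-\frac{w_0}{\sigma_0}\Big).
\end{equation}
The last factor is negative, so $s\le a$. By \eqref{eq:mixed},
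\[
 \Big(\frac{w_0}{w_1}\Big)^2=1+\frac{F(1)}{|F(s)|}
 \ge1+\frac{I_+-I_-}{I_-}=R_f^2,
\]
with equality exactly for $s=a$. As the weights are generic, we conclude
that $w_0>R_fw_1$ and $s<a$. In particular $K_\mv\phi_\mv\ne0$. Since $F$
is monotone on $(0,a)$, the value $s$, and hence $\Phi$, is determined by
$\mB$.

We have shown that $\mB$ is cohesive. The sequence was arbitrary, so
$\mB(V)$ is cohesive for every adjacent pair if the edges are long enough.

\emph{Step 3: injectivity.} We first note that the difference of two
elements $V,\tilde V$ of $\cE_+$ tends to zero at $\Sigma$. At a small
distance $x$ from an active node, with energies $c$ and $\tilde c$,
\[
 x=\int_{V(x)}^\infty(c-2F)^{-1/2}
  =\int_{\tilde V(x)}^\infty(\tilde c-2F)^{-1/2}.
\]
Let, say, $V(x)\ge\tilde V(x)$. Since $|F|$ is eventually increasing,
subtraction gives
\[
 V-\tilde V\le C|F(V)|^{1/2}\int_V^\infty|F|^{-3/2}
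 \le C\int_V^\infty|F|^{-1}\longrightarrow0\qquad(x\to0).
\]

An adjacent pair is determined by its upper member. Suppose that, along a
sequence of lengths as in Step 2, there are two such members
$V_n\ne\tilde V_n$ with $\mB(V_n)=\mB(\tilde V_n)$. Let $y_n$ be a multiple
of $V_n-\tilde V_n$ with $\|y_n\|=1=y_n(x_n)$. Then $y_n''+g_ny_n=0$, where
$g_n$ is the mean of $f'$ between $V_n$ and $\tilde V_n$. At the maximum
point, $g_n(x_n)\ge0$.

But $f'<0$ in a neighborhood of $\{0\}\cup[1,\infty)$. By Step 2, a
subsequence of $x_n$ must stay at a bounded distance from a mixed node
$\mv$, where $V_n$ and $\tilde V_n$ have the same limit $\Phi$. In the
limit we get a bounded solution $y\ne0$ of $y''+f'(\Phi)y=0$ on the star,
with $K_\mv y=0$. On each ray the Wronskian of $y$ and $\Phi'$ is constant
and tends to zero. Hence $y=y(\mv)\phi_\mv$, which contradicts
$K_\mv\phi_\mv\ne0$.

\emph{Step 4: surjectivity.} Let $\mB$ be cohesive. By \eqref{eq:coh} there
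are $0<\alpha_0<\sqrt{2I_-}$ and $\alpha_1>\sqrt{2I_+}$ such that
$\alpha_0w_\mB(\mv)>\alpha_1(w(\mv)-w_\mB(\mv))$ in all endpoints of edges
of $\mB$. Put $\Psi=a$ in these nodes. From each of them start falling arcs
with slope $-\alpha_0$ on the edges of $\mB$, and rising arcs with slope
$\alpha_1$ on the other edges. Elsewhere put $\Psi=+\infty$. If the edges
are long, the two falling arcs on an edge of $\mB$ end in the same
constant, and $\Psi$ is an upper barrier.

Choose $s_*\in(a,1)$ with $F(s_*)>0$. The solution with $y(0)=s_*$ and
$y'(0)=0$ reaches $-\infty$ at a finite distance on both sides. Center a
copy of it in the midpoint of every edge not in $\mB$, and continue by
$-\infty$. For long edges this gives a lower barrier $\psi<\Psi$.

By Remark \ref{re:inv}, the set $\{\psi\le u\le\Psi\}$ contains a point $u$
of the trap of some adjacent pair $(U,V)$. Then $V\ge u\ge\psi$. In the
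notation of Lemma \ref{le:push},
$\varphi^M_t\underline u\le\varphi^M_{t+1}u\le\Psi$, and therefore
$V=T_+U\le\Psi$. Evaluating in the midpoints, we find $\mB(V)=\mB$.
\end{proof}

\begin{cor}\label{co:fib}
Let $\G$ be a tree with $m$ edges of equal weight, all of whose nodes have
degree one or three. Let its only active node have degree one. Let $f$ be a
Nagumo nonlinearity with $1<R_f<2$; by \eqref{eq:nagumo} this means
$a_*<a<\frac12$, where $a_*\approx0.373$. If all edges are long enough, the
number of ergodic stationary solutions is the Fibonacci number
$\mathrm F_m$, where $\mathrm F_1=\mathrm F_2=1$. This holds for every
$H\in(0,1)$ and every nonzero intensity of the noise.
\end{cor}

\begin{proof}
The weights are generic. A set is cohesive if and only if it omits the edge
at the soma and has no, two or three edges in each branch point. For a
subtree consisting of an edge and its descendants, consider the sets
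satisfying the condition in the branch points. Let $x$ be the number of
those which omit the first edge, and $y$ the number of those which contain
it. For a single edge $x=y=1$. Joining two subtrees below a new edge gives
\[
 x=x_1x_2+y_1y_2,\qquad y=x_1y_2+y_1x_2+y_1y_2 .
\]
We use the identity
$\mathrm F_{j+k+1}=\mathrm F_j\mathrm F_k+\mathrm F_{j+1}\mathrm F_{k+1}$.
By induction, $(x,y)=(\mathrm F_k,\mathrm F_{k+1})$ for a subtree with $k$
edges. Theorem \ref{th:count} gives $N=\mathrm F_m$.
\end{proof}

A closely related Fibonacci count for binary trees was found by Steel
\cite{St} in the study of convex characters.

\begin{thebibliography}{99}

\bibitem{BG} A. Blessing and M. Ghani Varzaneh, Synchronization by noise
for stochastic differential equations driven by fractional Brownian motion,
arXiv:2603.12774.

\bibitem{Bo} V.I. Bogachev, \emph{Gaussian Measures}, Amer. Math. Soc.,
1998.

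\bibitem{BMZ} S. Bonaccorsi, C. Marinelli and G. Ziglio, Stochastic
FitzHugh--Nagumo equations on networks with impulsive noise,
\emph{Electron. J. Probab.} \textbf{13} (2008), 1362--1379.

\bibitem{BM} S. Bonaccorsi and D. Mugnolo, Long-time behavior of
stochastically perturbed neuronal networks, arXiv:0807.4057.

\bibitem{BS} O. Butkovsky and M. Scheutzow, Couplings via comparison
principle and exponential ergodicity of SPDEs in the hypoelliptic setting,
\emph{Comm. Math. Phys.} \textbf{379} (2020), 997--1034.

\bibitem{CS} I. Chueshov and M. Scheutzow, On the structure of attractors
and invariant measures for a class of monotone random systems,
\emph{Dyn. Syst.} \textbf{19} (2004), 127--144.

\bibitem{CFS} I.P. Cornfeld, S.V. Fomin and Ya.G. Sinai, \emph{Ergodic
Theory}, Springer, 1982.

\bibitem{CDHW} J. Cui, T. Dang, J. Hong and Z. Wang, Quantifying the effect
of graph structure on strong Feller property of SPDEs, arXiv:2602.11484.

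\bibitem{FZ} E. Fern\'andez-Cara and E. Zuazua, Null and approximate
controllability for weakly blowing up semilinear heat equations,
\emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} \textbf{17} (2000),
583--616.

\bibitem{FKS} M. Fkirine, M. Kov\'acs and E. Sikolya, On the strong Feller
property of the heat equation on quantum graphs with Kirchhoff noise,
arXiv:2401.11866.

\bibitem{FGS} F. Flandoli, B. Gess and M. Scheutzow, Synchronization by
noise for order-preserving random dynamical systems, \emph{Ann. Probab.}
\textbf{45} (2017), 1325--1350.

\bibitem{GR} S.S. Goldstein and W. Rall, Changes of action potential shape
and velocity for changing core conductor geometry, \emph{Biophys. J.}
\textbf{14} (1974), 731--757.

\bibitem{Ha} M. Hairer, Ergodicity of stochastic differential equations
driven by fractional Brownian motion, \emph{Ann. Probab.} \textbf{33}
(2005), 703--758.

\bibitem{Ke} J.B. Keller, On solutions of $\Delta u=f(u)$, \emph{Comm. Pure
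Appl. Math.} \textbf{10} (1957), 503--510.

\bibitem{KS} M. Kov\'acs and E. Sikolya, On the parabolic Cauchy problem
for quantum graphs with vertex noise, arXiv:2207.01944.

\bibitem{LXZ} Z. Liu, S. Xiang and Z. Zhang, Exponential mixing for the
stochastic Allen--Cahn equation with localized white noise,
arXiv:2605.06009.

\bibitem{MS} Z.F. Mainen and T.J. Sejnowski, Reliability of spike timing in
neocortical neurons, \emph{Science} \textbf{268} (1995), 1503--1506.

\bibitem{MV} B.B. Mandelbrot and J.W. Van Ness, Fractional Brownian
motions, fractional noises and applications, \emph{SIAM Rev.} \textbf{10}
(1968), 422--437.

\bibitem{MJ} H. Matano and S. Jimbo, Front propagation on a general metric
graph, arXiv:2505.24418.

\bibitem{MR} D. Mugnolo and S. Romanelli, Dynamic and generalized Wentzell
node conditions for network equations, \emph{Math. Methods Appl. Sci.}
\textbf{30} (2007), 681--706.

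\bibitem{Os} R. Osserman, On the inequality $\Delta u\ge f(u)$,
\emph{Pacific J. Math.} \textbf{7} (1957), 1641--1647.

\bibitem{Pa} J.P. Pauwelussen, Nerve impulse propagation in a branching
nerve system: a simple model, \emph{Physica D} \textbf{4} (1981), 67--88.

\bibitem{Ra} W. Rall, Branching dendritic trees and motoneuron membrane
resistivity, \emph{Exp. Neurol.} \textbf{1} (1959), 491--527.

\bibitem{Se} J.P. Sethna, K. Dahmen, S. Kartha, J.A. Krumhansl,
B.W. Roberts and J.D. Shore, Hysteresis and hierarchies: dynamics of
disorder-driven first-order phase transformations, \emph{Phys. Rev. Lett.}
\textbf{70} (1993), 3347--3350.

\bibitem{St} M. Steel, The complexity of reconstructing trees from
qualitative characters and subtrees, \emph{J. Classification} \textbf{9}
(1992), 91--116.

\bibitem{Ya} E. Yanagida, Stability of nonconstant steady states in
reaction-diffusion systems on graphs, \emph{Japan J. Indust. Appl. Math.}
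\textbf{18} (2001), 25--42.

\end{thebibliography}

\end{document}
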